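# Hamiltonian saddlepoint Monte Carlo and its application to tables with logarithmic counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddlepoint Monte Carlo estimates the likelihood of aggregated counts $Y=AX$ by importance sampling of a Fourier integral. When $n$ individuals are spread over $d$ observed counts and $n\ll d^2$, cancellation can make this integral exponentially smaller than the integral of its modulus. We remove the cancellation by moving the Gaussian draws along a slowly annealed Hamiltonian flow in complex space.

Let $X$ be multinomial, or have independent Poisson or Bernoulli components. Under a conditioning assumption and a quantitative aperiodicity assumption, we prove that the resulting non-negative estimator has polynomial cost and small relative variance once the inverse of the largest leverage exceeds a multiple of the *logarithm* of the problem size. The estimator is not exactly unbiased, but its relative bias can be made exponentially small in the inverse leverage.

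We verify the assumptions for tables with a fixed number of ways and any collection of observed margins, provided the tilted cell variances are within a constant factor of a product array. For elections with a fixed number of rounds and bounded association between rounds, it suffices that each candidate receive $C\log n$ votes. For data drawn from a nearly uniform multinomial table with every variable observed, it suffices that $n\ge Cd\log d$, which is the order at which the saddlepoint starts to exist.

## 1. Introduction and setting

### 1.1 Motivation

Voldoire, Chopin, Rateau and Ryder (2024) estimate the likelihood of an aggregate $Y=AX$ in two steps. They tilt $X$ so that the observation becomes the mean of $Y$, and then apply Gaussian importance sampling to the inversion formula. Their theory concerns a fixed dimension. They leave open how far the method can go when the dimension is large, and suggest the counting of tables and Latin squares as an application.

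The obstacle is a sign problem. Take $d$ independent Poisson counts, each observed at its integer mean $\lambda$. By Stirling's formula and Laplace's method, the ratio of the inversion integral to the integral of its modulus is
$$\exp\{-(5/24+o(1))\,d/\lambda\},\qquad \lambda\to\infty .$$
With $n=\lambda d$ individuals, the exponent has order $d^2/n$. The choice of proposal has no effect on this ratio.

The regime $n\ll d^2$ contains many of the problems of interest. For instance, a binary $I\times I\times I$ table with observed line sums has $d\asymp I^2$ and $n\le I^3$, so it always falls in this regime for large $I$.

We show that the sign problem can be removed at polynomial cost. For the tables of Section 3, the requirement $\lambda\gtrsim d$ is replaced by $\lambda\gtrsim\log n$.

### 1.2 Formalization of the problem

Let $X=(X_e)$ have $d_X$ independent, non-degenerate components, each Poisson or Bernoulli. We call the indices $e$ cells. Let $A$ be a $d\times d_X$ integer matrix of rank $d\ge1$, with columns $a_e$. Given $y\in\mathbb Z^d$, we want to estimate
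$$f(y)=\mathbb P(AX=y).$$

This covers the multinomial model $\mathcal M(n,p)$. Include the total among the observed counts, take $X_e$ Poisson with mean $np_e$, and divide $f(y)$ by $e^{-n}n^n/n!$.

Let $\mathbb E_\nu$ denote expectation after tilting by $\exp(\nu^\top AX)$. Unless stated otherwise, we assume that the saddlepoint equation $A\,\mathbb E_\nu X=y$ has a solution $\nu$. Finding it is a convex problem. Costs are counted in arithmetic operations and elementary function evaluations, once $\nu$ is known.

### 1.3 Related works

*Saddlepoint approximations.* Tang and Reid (2021) and Katsevich (2025) treat continuous densities in growing dimension. The latter obtains a relative error of order $d^2/n$ and a Monte Carlo correction, both for small $d^2/n$.

*Fourier methods for counting.* Barvinok and Hartigan (2010) and Kuperberg, Lovett and Peled (2017) prove Gaussian formulas for general linear constraints. For tables, their conditions require $n$ to exceed $d$ by a polynomial factor. Isaev and McKay (2018) develop estimates for complex integrands. Isaev, McKay and Zhang (2023) reach polylogarithmic degrees for Eulerian orientations, where the integrand is positive near its peak. Keevash (2018) obtains existence theorems for partite designs, including those of index one, by combinatorial methods.

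*Approximate counting.* Polynomial algorithms for two-way tables come from Jerrum, Sinclair and Vigoda (2004) and from more recent work (Chen and Liu, 2026; OpenAI, 2026). They use the network structure of two-way margins. For three-way tables with given line sums, deciding whether $f(y)>0$ is NP-complete (Irving and Jerrum, 1994), so some assumption is needed. We know of no earlier polynomial-time relative approximation for general margins at logarithmic counts.

*Ideas that we borrow.* Annealed importance sampling is due to Jarzynski (1997) and Neal (2001). For its Hamiltonian version without rejection, see Geffner and Domke (2021). Complex dynamics for complex weights go back to Parisi (1983), and may give wrong answers because of boundary terms (Aarts, Seiler and Stamatescu, 2010). Contour deformation as a remedy for sign problems is reviewed by Alexandru et al. (2022), and is used rigorously by Sjöstrand and Wang (1999). Our contribution is a periodic contour, built from annealed dynamics, on which the whole inversion integral can be controlled relative to its true value.

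Section 2 presents the method and the main theorem, and Section 3 applies them to tables. Proofs are in the appendices.

## 2. Hamiltonian saddlepoint Monte Carlo

### 2.1 Tilting and inversion

Set
$$w_e=\mathrm{Var}_\nu(X_e),\qquad N=\sum_e w_e,\qquad \Sigma=A\,\mathrm{diag}(w)A^\top .$$
The saddlepoint approximation is
$$f_{\rm sp}(y)=\det(2\pi\Sigma)^{-1/2}\,\mathbb E\,e^{\nu^\top(AX-y)} .$$

On $\mathbb C^{d_X}$ we use the *bilinear* form $\langle x,x'\rangle=\sum_e w_ex_ex'_e$ and the norms
$$\|x\|^2=\sum_e w_e|x_e|^2,\qquad \|x\|_1=\sum_e w_e|x_e|,\qquad \|x\|_\infty=\max_e|x_e| .$$
Let $V=A^\top\mathbb R^d$, with complexification $V_{\mathbb C}$, and let $\Lambda=2\pi A^\top\mathbb Z^d$. The orthogonal projection onto $V$ is
$$\Pi=A^\top\Sigma^{-1}A\,\mathrm{diag}(w).$$
A standard Gaussian vector of $V$ is $A^\top\theta$ with $\theta\sim\mathcal N(0,\Sigma^{-1})$.

Define the entire functions
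$$\varphi_e(t)=\mathbb E_\nu e^{it(X_e-\mathbb E_\nu X_e)},\qquad \varphi(x)=\prod_e\varphi_e(x_e).$$
Since $\varphi(A^\top\theta)=\mathbb E_\nu e^{i\theta^\top(AX-y)}$, the function $\varphi$ is $\Lambda$-periodic on $V_{\mathbb C}$. The inversion formula reads
$$f(y)=f_{\rm sp}(y)\,Z,\qquad Z=(2\pi)^{-d/2}\int_{V/\Lambda}\varphi(x)\,dx, \tag{1}$$
where $dx$ is the volume induced by $\|\cdot\|$.

The departure from normality is described by
$$g_e(t)=\frac{\log\varphi_e(t)}{w_e}+\frac{t^2}{2},\qquad t\in\mathbb C,\ |t|\le 1/2 ,$$
with $g_e(0)=0$. We write $g'(x)$ for the vector $(g_e'(x_e))_e$.

### 2.2 The estimator

Let $h=\max_e a_e^\top\Sigma^{-1}a_e$ be the largest leverage. Note that $hN\ge\operatorname{tr}\Pi=d$. Given an accuracy parameter $\ell$, set
$$T=\lceil hN\ell^2\rceil,\qquad J=T^2,\qquad \delta=\frac{\pi}{2J}.$$

A *step at level* $\beta$ updates a pair $(x,q)$ of complex vectors by a kick followed by a rotation:
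$$q\leftarrow q+\delta\beta\,\Pi g'(x),\qquad (x,q)\leftarrow(x\cos\delta+q\sin\delta,\ q\cos\delta-x\sin\delta).$$

Given inputs $s=(s_0,\dots,s_T)$, define outputs $z(s)=(z_0,\dots,z_T)$ as follows. Put $x_0=s_0$. At stage $k=1,\dots,T$, start from $(x_{k-1},s_k)$, take $J$ steps at level $k/T$, and call the result $(x_k,-z_{k-1})$. Finally put $z_T=x_T$. Without the kicks, each stage would be a quarter turn and we would have $z(s)=s$.

The algorithm is:

1. Draw independent standard Gaussian vectors $v_0,\dots,v_T$ of $V$. If $\|v_k\|_\infty>4\sqrt{h\ell}$ for some $k$, return $\hat f(y)=0$.
2. Compute $z=z(v)$ and
$$W=\varphi(z_T)\exp\Big\{\frac12\sum_{k=0}^T\|v_k\|^2-\frac12\sum_{k=0}^{T-1}\langle z_k,z_k\rangle\Big\}.$$
3. Return $\hat f(y)=f_{\rm sp}(y)\max(\operatorname{Re}W,0)$.

With $T=0$, $W$ would be the tilted Gaussian weight of Voldoire et al. After $\Sigma$ has been factorized, the algorithm takes $T^3$ steps, each costing $O(d\,d_X)$ operations. It computes no Jacobian.

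### 2.3 Main result

Two further quantities enter the guarantee, but not the algorithm. The first is the condition number
$$\chi=\|\Pi\|_{\infty\to\infty}=\max_e\sum_{e'}w_{e'}\,|a_e^\top\Sigma^{-1}a_{e'}|\ \ge1 .$$
The second is the aperiodicity constant. It is the largest $\alpha\in[0,1/2]$ such that
$$\sum_e w_e(1-\cos x_e)\ \ge\ \alpha\,\operatorname{dist}(x,\Lambda)^2\qquad\text{for all }x\in V. \tag{2}$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. In the setting of Section 1.2, suppose that $\alpha>0$ and*
$$\log\frac{C_0\,d_X\,hN}{\alpha}\ \le\ \ell\ \le\ \frac{\alpha^2}{C_0\,\chi^2h}. \tag{3}$$
*Then the algorithm is well defined, $f(y)>0$, and*
$$\left|\frac{\mathbb E\hat f(y)}{f(y)}-1\right|\le e^{-\ell},\qquad 
\mathbb E\left(\frac{\hat f(y)}{f(y)}-1\right)^2\le C_0h+e^{-\ell}.$$

Appendix A contains the proof. We make three comments.

First, when $\chi$ and $1/\alpha$ are bounded, the dimension enters (3) only through a logarithm. The factor $Z$ may be exponentially far from one.

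Second, the bias matters little for inference. Suppose the theorem applies to each of $m$ polling stations, throughout the support of the prior. A pseudo-marginal sampler (Andrieu and Roberts, 2009) based on $\hat f$ then targets a law within total variation $O(me^{-\ell})$ of the posterior. Averaging $m$ runs per station keeps the relative variance of the product bounded.

Third, the bias bound is the difficult part. Slow annealing concentrates $\log W$, including its imaginary part, and this gives the small variance. But the event discarded in step 1 may have only polynomially small probability, while the original integral involves exponential cancellation. Bounding the discarded region on the real contour is therefore useless. We extend the complex contour periodically over that region. On the extended contour, a few large coordinates change the weight only by a factor that their Gaussian cost can absorb.

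## 3. Application to ecological inference

### 3.1 Models

Consider an $R$-way table with cells $e=(e_1,\dots,e_R)$, where $1\le e_i\le I_i$ and $I_i\ge2$. Let $\mathcal S$ be any non-empty family of subsets of $\{1,\dots,R\}$ that is closed under taking subsets. For each $S\in\mathcal S$ we observe the margin of the table on the variables in $S$. To remove redundancy, the rows of $A$ are the indicators $\mathbf 1\{e_S=j\}$ with $S\in\mathcal S$ and $j_i<I_i$ for all $i\in S$.

Call a positive array $w$ *$b$-nearly product* if
$$c\mu\le w\le bc\mu$$
for some $c>0$ and some product probability $\mu=\mu_1\otimes\dots\otimes\mu_R$. The factors $\mu_i$ may be very unbalanced.

Let $\lambda$ be the smallest entry of the $S$-margins of $w$, over $S\in\mathcal S$. In the multinomial model, $N=n$ and $\lambda$ is the smallest observed count. In this section, $C$ denotes constants that depend only on $R$ and $b$.

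**Theorem 2.** *If the array $w$ of tilted variances is $b$-nearly product, then*
$$h\le \frac{2^Rb}{\lambda},\qquad \chi\le C,\qquad \alpha\ge\frac{2}{\pi^2\,9^R\,b}. \tag{4}$$
*Consequently, if*
$$C\log(d_X+N)\le\ell\le\lambda/C,$$
*then $f(y)>0$, and $\hat f(y)$ has relative bias at most $e^{-\ell}$ and relative mean squared error at most $C/\lambda+e^{-\ell}$. The algorithm takes at most $C(N\ell^2/\lambda)^3$ steps.*

The margins need not be decomposable, and almost all cells of the hidden table may be empty. This theorem and its corollaries are proved in Appendix B.

### 3.2 Results: elections with several rounds

In an election with $R$ rounds, we observe the one-way margins. Tilting then multiplies $p$ by a product array, so the assumption on $w$ becomes an assumption on $p$ alone.

**Corollary 3.** *Let $X\sim\mathcal M(n,p)$, where $n\ge2$ and $p$ is $b$-nearly product. Let $y$ be any outcome in which every candidate in every round receives at least $\lambda$ votes. Then the conclusions of Theorem 2 on $\hat f(y)$ hold for $C\log n\le\ell\le\lambda/C$.*

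The outcome may lie arbitrarily far in the tail of the model, and the number of candidates may be of order $n/\log n$.

### 3.3 Results: typical data with arbitrary margins

**Corollary 4.** *Let $X\sim\mathcal M(n,p)$ with $n\ge2$ and $\max p\le b\min p$. Suppose that every variable belongs to some observed margin, and that*
$$C\log n\le\ell\le \frac{n}{Cd}.$$
*With probability at least $1-e^{-\ell}$ over $y=AX$, the saddlepoint exists, and the estimator of the likelihood at $p$ has relative bias at most $e^{-\ell}$ and relative mean squared error at most $Cd/n+e^{-\ell}$. It takes at most $C(d\ell^2)^3$ steps.*

The range of $\ell$ is non-empty once $n$ exceeds a constant times $d\log d$. This is the order at which the saddlepoint starts to exist. Indeed, some margin has at least $2^{-R}d$ entries. If $p$ is uniform and $n\le2^{-R-1}d\log d$, the coupon collector theorem shows that one of them is zero with probability tending to one as $d\to\infty$. The saddlepoint equation then has no solution.

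### 3.4 Results: counting binary tables

Let $M(I,r)$ be the number of binary $I\times I\times I$ arrays whose line sums all equal $r$. Latin squares are the case $r=1$.

**Corollary 5.** *There is an absolute constant $C$ such that, for $0<\varepsilon<1/2$ and*
$$C\log(I/\varepsilon)\le r\le I-C\log(I/\varepsilon),$$
*one can compute $M(I,r)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, at a cost polynomial in $I$ and $1/\varepsilon$.*

## 4. Future work

Our results stop at logarithmic counts, so they do not reach Latin squares. With bounded counts, a positive fraction of the Fourier coordinates is large. The algorithm itself would then have to treat these coordinates, which here appear only in the proof.

Identity (12) below gives an exactly unbiased weight that coincides with $W$ outside the discarded event. Evaluating it on that event involves a closest lattice point problem, and we bound only its moment of order $1+\alpha/2$. We leave open whether exact unbiasedness and bounded variance can be had together at polynomial cost.

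We have not optimized $T$ or $J$, and we report no numerical experiments. The constants in Section 3 deteriorate with $R$ and $b$, and tables with structural zeros would need their own bounds on $\chi$ and $\alpha$.

## Appendix A. Proof of Theorem 1

In this appendix $C$ denotes absolute constants that do not depend on $C_0$, which is chosen last. Put
$$\eta=8\sqrt{h\ell}.$$
By (3), taking $C_0$ large makes $\ell$ as large as we wish, and makes $\chi\eta/\alpha$ as small as we wish.

### A.1 One cell

Write $\tilde\varphi_e(t)=\varphi_e(t)e^{w_et^2/2}$ and $\psi(t)=t^2/2-1+\cos t$. For real $t$ we have $\psi(t)\ge0$ and $|\psi'(t)|\le\min(2|t|,t^2/2)$.

**Lemma 6.** *For complex $|t|\le1/2$ and $j=0,1,2$,*
$$|g_e^{(j)}(t)|\le C|t|^{3-j}.$$
*For real $t$ and complex $r$ with $|r|\le\min(|t|,1)$,*
$$\log|\tilde\varphi_e(t+r)|\le w_e\{\psi(t)+7|r||t|\}.$$

*Proof.* In the Poisson case, $g_e''(t)=1-e^{it}$. For a Bernoulli variable with tilted mean $p$,
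$$g_e''(t)=1-\frac{e^{it}}{(1-p+pe^{it})^2}.$$
Both expressions are $O(|t|)$ on the disc, uniformly in $p$. Since $g_e(0)=g_e'(0)=0$, the first claim follows.

For either family, a law of variance $w$ has a characteristic function of modulus at most $e^{-w(1-\cos t)}$. Tilting by a real number $u$ preserves the family and multiplies the variance by a factor in $[e^{-|u|},e^{|u|}]$. Writing $t+r=t'+iu$ with $t',u$ real, we obtain
$$\log|\varphi_e(t'+iu)|\le w_e\{u^2-e^{-|u|}(1-\cos t')\}.$$
Hence
$$\log|\tilde\varphi_e(t+r)|\le w_e\{\psi(t')+u^2+|u|(1-\cos t')\}.$$
Finally, $\psi(t')\le\psi(t)+4|r||t|$, $u^2\le|r||t|$ and $1-\cos t'\le2|t|$. ∎

### A.2 The dynamics

We study the dynamics for all complex inputs with $\max_k\|s_k\|_\infty\le2\eta$. We do not require $s_k\in V_{\mathbb C}$. Define
$$G(x)=\sum_ew_eg_e(x_e),\qquad r(s)=z(s)-s,\qquad U(s)=\frac1T\sum_{k=0}^{T-1}G(x_k),$$
$$L(s)=G(z_T)+\frac12\sum_{k=0}^T\big(\langle s_k,s_k\rangle-\langle z_k,z_k\rangle\big).$$
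Thus $W=e^{L(v)}$ in step 2 of the algorithm. For a sequence of vectors, we write $\|s\|^2=\sum_k\|s_k\|^2$. For a single vector $u$, set
$$[u]=\sup_{\|c\|_\infty\le1}\|\Pi(cu)\|\le\|u\|,$$
where $cu$ is the coordinatewise product.

**Lemma 7.** *The map $z$ is well defined and holomorphic on a neighbourhood of these inputs. Moreover:*

*(a) $r_k\in V_{\mathbb C}$ and $\|r_k\|_\infty\le C\chi\eta^2\le\eta$.*

*(b) For every direction $\dot s$,*
$$\|r'(s)\dot s\|^2\le C\eta^2\sum_k[\dot s_k]^2,\qquad |U'(s)\dot s|\le C\sqrt h\,\|\dot s\|.$$

*(c) The restriction of $\mathrm{Id}+r'(s)$ to $V_{\mathbb C}^{T+1}$ has determinant one.*

*(d) $|L(s)-U(s)|\le C\sqrt h+C\eta^2\sum_k\|s_k-\Pi s_k\|_1$.*

*Proof.* Let $(x_{k,j},q_{k,j})$ be the state after $j$ steps of stage $k$, and let $F_{k,j}=(k/T)\Pi g'(x_{k,j})$ be the force. Without kicks, the state would be
$$\bar x_{k,j}=s_{k-1}\cos j\delta+s_k\sin j\delta,\qquad \bar q_{k,j}=s_k\cos j\delta-s_{k-1}\sin j\delta .$$
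Both vectors have supremum norm at most $3\eta$. Summing the effects of the kicks gives
$$\begin{aligned}
x_{k,j}-\bar x_{k,j}&=(x_{k-1}-s_{k-1})\cos j\delta+\delta\sum_{i<j}F_{k,i}\sin((j-i)\delta),\\
q_{k,j}-\bar q_{k,j}&=-(x_{k-1}-s_{k-1})\sin j\delta+\delta\sum_{i<j}F_{k,i}\cos((j-i)\delta).
\end{aligned} \tag{5}$$
Since $\cos J\delta=0$, the difference $x_k-s_k$ involves only the forces of stage $k$. Both deviations in (5) are therefore combinations of earlier forces from stages $k-1$ and $k$, with coefficients of modulus at most $\delta$.

(a) Suppose that all earlier positions have supremum norm at most $4\eta$. By Lemma 6, all earlier forces have supremum norm at most $C\chi\eta^2$. Since $2J\delta=\pi$, the deviations in (5) are also at most $C\chi\eta^2\le\eta$. By induction, all positions and momenta are bounded by $4\eta<1/2$, which gives holomorphy. The forces lie in $V_{\mathbb C}$, so the deviations do too. Each $r_k$ is such a deviation, up to sign.

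(b) Use dots for derivatives in the direction $\dot s$. Let $\phi_k=\max_j\|\dot F_{k,j}\|$ and $\phi_0=0$. Since $|g_e''|\le C\eta$ along the trajectory, (5) gives
$$\phi_k\le C\eta\big([\dot s_{k-1}]+[\dot s_k]+\phi_{k-1}+\phi_k\big).$$
Square, sum over $k$, and absorb the $\phi$ terms on the left. This yields
$$\sum_k\phi_k^2\le C\eta^2\sum_k[\dot s_k]^2 .$$
By (5), the first claim follows, and so does $\sum_k\|\dot x_k\|^2\le C\|\dot s\|^2$. Since $\|g'(x_k)\|\le C\eta^2\sqrt N$ and $T\ge hN\ell^2$,
$$|\dot U|\le C\eta^2\sqrt{N/T}\,\|\dot s\|\le C\sqrt h\,\|\dot s\|.$$

(c) The map $s\mapsto z$ is a composition of kicks and fixed linear maps. Each kick is a shear, with determinant one. The linear maps compose to the identity. Thus $\det(\mathrm{Id}+r'(s))=1$ on the whole space. By (a), this operator preserves $V_{\mathbb C}^{T+1}$ and induces the identity on the quotient, which proves (c).

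(d) Define
$$H_\beta(x,q)=\tfrac12\langle x,x\rangle+\tfrac12\langle q,q\rangle-\beta G(x).$$
Telescoping, and using $H_{(k-1)/T}=H_{k/T}+G/T$, gives
$$L(s)-U(s)=\sum_{k=1}^T\big\{H_{k/T}(x_{k-1},s_k)-H_{k/T}(x_k,-z_{k-1})\big\}.$$

Consider one step from $(x,q)$ at level $\beta$. The kick changes the quadratic part of $H_\beta$ by
$$\delta\beta\langle q,\Pi g'(x)\rangle+O(\delta^2\eta^4N),$$
and the rotation preserves it. The position moves by $\delta q+O(\delta^2\eta)$ in supremum norm, so $G$ changes by
$$\delta\langle q,g'(x)\rangle+O(\delta^2\eta^3N).$$
The change in $H_\beta$ is therefore
$$-\delta\beta\langle q-\Pi q,\,g'(x)\rangle+O(\delta^2\eta^3N).$$

The deviations lie in $V_{\mathbb C}$, so $q-\Pi q=\bar q-\Pi\bar q$. Summed over all $TJ$ steps, the first terms contribute at most $C\eta^2\sum_k\|s_k-\Pi s_k\|_1$. The remainders contribute at most
$$C\eta^3NT/J=C\eta^3N/T\le C\sqrt h .\qquad∎$$

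### A.3 A periodic contour

Fix a smooth $2\pi$-periodic function $\tau:\mathbb R\to[-2\eta,2\eta]$ such that $|\tau'|\le1$ and $\tau(t)=t$ for $|t|\le\eta$. In particular $|\tau(t)|\le|t|$. Apply $\tau$ to vectors coordinatewise, and define
$$\Gamma:V^{T+1}\to V_{\mathbb C}^{T+1},\qquad \Gamma(v)=v+r(\tau(v)).$$
The displacement $\rho=r\circ\tau$ is smooth and $\Lambda^{T+1}$-periodic, because $\Lambda\subset2\pi\mathbb Z^{d_X}$.

Consider the entire function
$$\Psi(z)=\varphi(z_T)\exp\Big(-\frac12\sum_{k<T}\langle z_k,z_k\rangle\Big)$$
and the homotopy $\Gamma_t(v)=v+t\rho(v)$, for $0\le t\le1$. In orthonormal coordinates, the chain rule and Piola's identity give
$$\partial_t\{\Psi(\Gamma_t)\det\Gamma_t'\}=\operatorname{div}\{\Psi(\Gamma_t)\operatorname{adj}(\Gamma_t')\,\rho\}.$$
The vector field on the right is periodic in $v_T$ and has Gaussian decay in the other variables. Its divergence integrates to zero over $V^T\times(V/\Lambda)$. Hence, by (1),
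$$Z=(2\pi)^{-d(T+1)/2}\int_{V^T\times(V/\Lambda)}\Psi(\Gamma(v))\det\Gamma'(v)\,dv. \tag{6}$$

We now choose a fundamental domain. Let
$$K=\{u\in V:\|u\|_\infty\le\eta/2\},\qquad D(u)=\operatorname{dist}(u,K).$$
Let $\mathcal D$ contain one minimizer of $D$ from each coset of $\Lambda$, with ties broken lexicographically. Distinct points of $K$ lie in distinct cosets, because $\eta<2\pi$. Thus $K\subset\mathcal D$.

Define the weight
$$\widetilde W(v)=\Psi(\Gamma(v))\,\det\Gamma'(v)\,e^{\|v\|^2/2}.$$
The event retained by the algorithm is $\mathcal G=\{v\in K^{T+1}\}$. On $\mathcal G$, the map $\tau$ is locally the identity, so $\widetilde W=W$ by Lemma 7(c).

### A.4 Large coordinates

The next lemma is the central estimate.

**Lemma 8.** *For every $v\in V^{T+1}$ with $v_T\in\mathcal D$,*
$$|\widetilde W(v)|\le\exp\Big\{\operatorname{Re}U(\tau(v))+C\sqrt h+\frac{1-\alpha}{2}\sum_{k=0}^TD(v_k)^2\Big\}.$$

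*Proof.* Write $s=\tau(v)$ and $r=r(s)$. Define the sets of large coordinates and their total energy by
$$\mathcal B_k=\{e:|v_{k,e}|>\eta\},\qquad B=\sum_k\sum_{e\in\mathcal B_k}w_ev_{k,e}^2 .$$

The vector $v_k-s_k$ is supported on $\mathcal B_k$, so
$$\sum_k\|v_k-s_k\|_1\le2B/\eta. \tag{7}$$
Since $\Pi$ is self-adjoint, its operator norm for $\|\cdot\|_1$ is also $\chi$. As $\Pi v_k=v_k$, Lemma 7(d) and (7) give
$$|L(s)-U(s)|\le C\sqrt h+C\chi\eta B. \tag{8}$$

*The integrand.* Expanding the squares,
$$\Psi(v+r)e^{\|v\|^2/2}=\prod_e\tilde\varphi_e(v_{T,e}+r_{T,e})\;\exp\Big\{-\sum_{k=0}^T\big(\langle v_k,r_k\rangle+\tfrac12\langle r_k,r_k\rangle\big)\Big\}.$$
Replacing $v$ by $s$ on the right gives exactly $e^{L(s)}$.

By (7) and Lemma 7(a), this replacement changes the exponent by at most $C\chi\eta B$. In the product it affects only the cells $e\in\mathcal B_T$. For these cells, Lemma 6 gives
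$$\log\left|\frac{\tilde\varphi_e(v_{T,e}+r_{T,e})}{\tilde\varphi_e(s_{T,e}+r_{T,e})}\right|
\le w_e\{\psi(v_{T,e})+C\chi\eta^2|v_{T,e}|+C\eta^3\}.$$
Since $|v_{T,e}|>\eta$ on $\mathcal B_T$, we obtain
$$\log\big|\Psi(v+r)e^{\|v\|^2/2}\big|\le\operatorname{Re}L(s)+\sum_{e\in\mathcal B_T}w_e\psi(v_{T,e})+C\chi\eta B. \tag{9}$$

*The Jacobian.* Let $Q$ be the restriction of $\mathrm{Id}+r'(s)$ to $V_{\mathbb C}^{T+1}$. By Lemma 7, $\det Q=1$ and $\|Q^{-1}\|\le2$. The difference $\Gamma'(v)-Q$ is the sum, over $k$ and $e\in\mathcal B_k$, of the rank-one maps
$$\dot v\longmapsto\big(\tau'(v_{k,e})-1\big)\,\dot v_{k,e}\;r'(s)\mathbf 1_{k,e},$$
where $\mathbf 1_{k,e}$ is the indicator of cell $e$ in input $k$.

The definition of $h$ gives $|u_e|\le\sqrt h\,\|u\|$ for $u\in V_{\mathbb C}$, and
$$[\mathbf 1_e]=\|\Pi\mathbf 1_e\|\le w_e\sqrt h .$$
By Lemma 7(b), each rank-one map has norm at most $C\eta h\,w_e$. The modulus of $\det(\mathrm{Id}+E)$ is at most the exponential of the trace norm of $E$. Since $h\le\eta^2$,
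$$\log|\det\Gamma'(v)|\le C\eta h\sum_k\sum_{e\in\mathcal B_k}w_e\le C\eta B. \tag{10}$$

*The Gaussian cost.* Let $o_k$ be the point of $K$ nearest to $v_k$, and put $u_k=v_k-o_k$. Then $\|u_k\|=D(v_k)$. For $e\in\mathcal B_k$ we have $|v_{k,e}|\le2|u_{k,e}|$. Consequently
$$B\le4\sum_kD(v_k)^2 .$$
For the same cells, the bound $|\psi'(t)|\le t^2/2$ gives
$$\psi(v_{k,e})\le\psi(u_{k,e})+\eta u_{k,e}^2 .$$

Since $v_T\in\mathcal D$, every $\xi\in\Lambda$ satisfies
$$\|u_T-\xi\|\ge D(v_T-\xi)\ge D(v_T)=\|u_T\|.$$
Thus $\operatorname{dist}(u_T,\Lambda)=D(v_T)$. Using $\psi\ge0$ and applying (2) to $u_T$,
$$\sum_{e\in\mathcal B_T}w_e\psi(v_{T,e})
\le\Big(\frac12+\eta\Big)\|u_T\|^2-\sum_ew_e(1-\cos u_{T,e})
\le\Big(\frac12+\eta-\alpha\Big)D(v_T)^2. \tag{11}$$

Combine (8)–(11). The coefficient of each $D(v_k)^2$ is at most $1/2-\alpha+C\chi\eta$, which is at most $(1-\alpha)/2$. ∎

### A.5 Conclusion

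Let $v_0,\dots,v_T$ be independent standard Gaussian vectors of $V$. Identity (6) becomes
$$Z=\mathbb E\big[\widetilde W\,\mathbf 1\{v_T\in\mathcal D\}\big]. \tag{12}$$

Set $a=\mathbb E\,U(\tau(v))$ and $\zeta=U(\tau(v))-a$. By Lemma 7(b), $\zeta$ is a $C\sqrt h$-Lipschitz function of $v$. By Gaussian concentration, its real and imaginary parts are centred and sub-Gaussian with variance proxy $Ch$.

*The discarded event.* Each $v_{k,e}$ has variance at most $h$. A union bound and (3) give
$$p_0:=\mathbb P(v_k\notin K)\le2d_Xe^{-8\ell}\le\frac\alpha2e^{-7\ell},\qquad T+1\le e^{2\ell}.$$
In particular, $\mathbb P(\mathcal G^c)\le e^{-5\ell}$.

Write $p_0=\bar\Phi(t_0)$, where $\bar\Phi$ is the standard normal tail function and $t_0\ge0$. The Gaussian isoperimetric inequality (Borell, 1975) gives, for $t\ge0$,
$$\mathbb P(D(v_k)>t)\le\bar\Phi(t_0+t)\le p_0e^{-t^2/2}.$$
Therefore
$$\vartheta:=\mathbb E\big[e^{(1-\alpha/2)D(v_k)^2/2};\,v_k\notin K\big]\le\frac{2p_0}{\alpha}\le e^{-7\ell}.$$
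By independence,
$$\mathbb E\Big[e^{(1-\alpha/2)\sum_kD(v_k)^2/2};\,\mathcal G^c\Big]\le(1+\vartheta)^{T+1}-1\le2e^{-5\ell}.$$

Now apply Lemma 8 and Hölder's inequality with exponents $1+\alpha/2$ and $1+2/\alpha$. We have $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$ and $1/(1+\alpha/2)\ge4/5$. The $L^{1+2/\alpha}$ norm of $e^{\operatorname{Re}\zeta}$ is at most $e^{Ch/\alpha}\le C$. Together with (12), this gives
$$\big|Z-\mathbb E[W;\mathcal G]\big|\le\mathbb E\big[|\widetilde W|;\,\mathcal G^c,\ v_T\in\mathcal D\big]\le C|e^a|e^{-4\ell}. \tag{13}$$

*The retained event.* On $\mathcal G$, Lemma 7(d) gives $W=e^{a+\zeta'}$ with $|\zeta'-\zeta|\le C\sqrt h$. Since $|e^u-1|\le|u|e^{|u|}$,
$$\mathbb E\big|e^{-a}W\mathbf 1_{\mathcal G}-1\big|^2\le Ch+e^{-5\ell}. \tag{14}$$
From (13) and (14),
$$|e^{-a}Z-1|\le C\sqrt h+Ce^{-2\ell}\le1/10. \tag{15}$$

By (1), $Z$ is real and non-negative. So (15) shows that $Z>0$, and hence $f(y)>0$. It also gives $|e^a|\le2Z$ and $|\arg e^a|\le1/5$.

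Taking real and then positive parts does not increase the distance to $Z>0$. Therefore (14) and (15) imply the stated bound on the mean squared error.

*The bias.* On $\mathcal G$, the event $\operatorname{Re}W<0$ requires $|\operatorname{Im}\zeta|\ge1$. This has probability at most $2e^{-1/(Ch)}\le2e^{-8\ell}$. By Cauchy–Schwarz and (14), taking the positive part changes the expectation by at most $CZe^{-4\ell}$. Adding (13), the relative bias is at most $Ce^{-4\ell}\le e^{-\ell}$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 2

Let $V_S$ be the space of arrays that depend only on $e_S$. Then $V=\sum_{S\in\mathcal S}V_S$.

Associate with row $(S,j)$ of $A$ the cell that equals $j$ on $S$ and equals $I_i$ in each coordinate $i\notin S$. Ordered by $|S|$, these columns form a triangular matrix with unit diagonal. It follows that $A$ has full row rank and that
$$\Lambda=V\cap2\pi\mathbb Z^{d_X}.$$

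Let $c\mu\le w\le bc\mu$, and let $E_i$ denote averaging over coordinate $i$ with weights $\mu_i$.

*Leverage.* In $L^2(\mu)$, the orthogonal projection onto $V$ is
$$\sum_{S\in\mathcal S}\ \prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i. \tag{16}$$
Its kernel has diagonal entries
$$\sum_{S\in\mathcal S}\prod_{i\in S}\Big(\frac1{\mu_i(e_i)}-1\Big)\le\frac{2^Rbc}{\lambda},$$
because $bc\prod_{i\in S}\mu_i(e_i)\ge\lambda$. Hence, for $x\in V$,
$$x_e^2\le\frac{2^Rbc}{\lambda}\,\|x\|_{L^2(\mu)}^2\le\frac{2^Rb}{\lambda}\,\|x\|^2.$$
This proves the bound on $h=\max_e\sup_{x\in V\setminus\{0\}}x_e^2/\|x\|^2$.

*Conditioning.* Let $t$ be a real array with $\|t\|_\infty\le1$, and put $u=\Pi t$. A slice is a set of cells on which certain coordinates are fixed. Let $m_j$ be the largest root mean square (rms) of $u$ over slices that fix at most $j$ coordinates, using the conditional weights from $\mu$. Since $\Pi$ is a contraction, $m_0\le\sqrt b$.

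Consider a slice $\Omega$ that fixes a set $F$ of $j\ge1$ coordinates. Write
$$u'=\prod_{i\in F}(\mathrm{Id}-E_i)\,u,\qquad u''=u-u'.$$
The array $u''$ is a signed sum of fewer than $2^j$ averages of $u$, each over a non-empty subset of $F$. By Jensen's inequality, $\mathrm{rms}_\Omega(u'')\le2^jm_{j-1}$.

The operator defining $u'$ preserves each $V_S$, and annihilates it unless $S\supseteq F$. Therefore $\mathbf 1_\Omega u'\in V$, and this array is orthogonal to $u-t$. It follows that
$$\|\mathbf 1_\Omega u'\|^2=\langle\mathbf 1_\Omega u',\,t-u''\rangle .$$
By Cauchy–Schwarz, $\mathrm{rms}_\Omega(u')\le\sqrt b\,(1+2^jm_{j-1})$. Thus
$$m_j\le\sqrt b+(1+\sqrt b)\,2^jm_{j-1}.$$
Since $m_R=\|u\|_\infty$, we obtain $\chi\le C$.

*Aperiodicity.* Fix a cell $o$. In (16), replace each $E_i$ by the operator that substitutes $o_i$ for $e_i$, and call the result $P_o$. The sum over all subsets $S$ would be the identity, and the terms with $S\notin\mathcal S$ vanish on $V$. So $P_o$ is a projection onto $V$. It is a signed sum of at most $3^R$ substitutions, and in particular it preserves integer arrays.

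Given $x\in V$, write $x=t+2\pi m$, with $m$ an integer array and $\|t\|_\infty\le\pi$. Then
$$x-P_ot=2\pi P_om\in\Lambda .$$
Draw $o$ from $\mu$. Because $\mu$ is a product, each substitution preserves $\|t\|^2_{L^2(\mu)}$ in expectation. Hence
$$\operatorname{dist}(x,\Lambda)^2\le\mathbb E_o\|P_ot\|^2\le9^Rb\,\|t\|^2\le\frac{\pi^2\,9^Rb}{2}\sum_ew_e(1-\cos x_e).$$
This completes (4).

For $C$ large enough, (4) and the assumption on $\ell$ imply (3). They also give $T\le CN\ell^2/\lambda$. The remaining claims follow from Theorem 1. ∎

### B.2 Proof of Corollary 3

The independence table with margins $y$ has positive entries. So $y$ lies in the interior of the cone generated by the columns of $A$, and the Poisson saddlepoint exists. The tilted means have the form
$$w_e=np_e\prod_i\exp(\nu_i(e_i)),$$
so $w$ is again $b$-nearly product. Its margins are the observed counts. Since $N=n$ and $d_X\le n^R$, Theorem 2 applies. ∎

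### B.3 Proof of Corollary 4

In this paragraph and the next, $\Sigma$, $\Pi$, $h$ and $\chi$ refer to the untilted weights $np$. The proof of (4) applies to these weights. Each observed margin has at most $d$ entries, so every expected count is at least $n/(bd)$. Hence $h\le Cd/n$ and $\chi\le C$. Also $d_X\le d^R\le n^R$.

Put $t=\Pi(X/(np)-1)$. Each coordinate of $t$ is a sum of $n$ independent centred terms, each bounded by $2h$, with total variance at most $h$. Let $\epsilon=1/(8\chi)$. Bernstein's inequality gives
$$\mathbb P(\|t\|_\infty>\epsilon)\le2d_Xe^{-\epsilon^2/(4h)}\le e^{-\ell}.$$
Outside this event, the continuous map
$$u\longmapsto t-\Pi(e^u-1-u)$$
sends $\{u\in V:\|u\|_\infty\le2\epsilon\}$ into itself, because $4\chi\epsilon^2\le\epsilon$. By Brouwer's theorem it has a fixed point $u$, which satisfies $A(np\,e^u)=AX$.

Thus the saddlepoint exists, and the tilted weights are $w=np\,e^u$ with $\|u\|_\infty\le1/4$. They are $2b$-nearly product, and $\lambda\ge n/(2bd)$. Theorem 2 gives the result. ∎

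### B.4 Proof of Corollary 5

Take independent Bernoulli entries with parameter $p=r/I$, and observe all two-way margins. Then $\nu=0$ and $b=1$. The smallest margin of $w$ is
$$\lambda=r(1-r/I)\ge\tfrac12\min(r,I-r),$$
and
$$f(y)=M(I,r)\,p^{rI^2}(1-p)^{I^3-rI^2}.$$
Apply Theorem 2 with $\ell$ a sufficiently large multiple of $\log(I/\varepsilon)$. Average $O(\varepsilon^{-2})$ independent runs and use Chebyshev's inequality. ∎
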